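# A Converse to Variable Length Path Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The variable length path coupling theorem of Hayes and Vigoda turns a contractive multi-step coupling into a bound on the mixing time. We determine when such couplings exist. Consider spin systems on $n$ vertices with bounded degree, bounded weights and any fixed number of spins. Hard constraints are allowed under a mild overlap condition. We prove that such a system is coupling independent if and only if its vertices can be given update rates, bounded below by a constant, for which the single-site Glauber dynamics has, under every pinning, a coupling of length $O(n)$ that halves the expected Hamming distance.

With these rates, coupling reaches the uniqueness threshold of the hard-core model on all graphs of bounded degree, and $\Delta+3$ colors on graphs of bounded degree $\Delta$ and large girth. The resulting $O(n\log n)$ mixing time survives every sufficiently small local perturbation of the updates, reversible or not.

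Unequal rates cannot be avoided. We construct coupling independent Ising models of bounded degree for which, at equal rates, every coupling that halves the Hamming distance has length $\Omega(n\log n)$.

## 1 Introduction

### Overview

Path coupling [4] proves rapid mixing by showing that a single disagreement between two copies of a Markov chain shrinks in expectation after one step. Hayes and Vigoda [18] allowed the disagreement to be followed for a random number of steps, by a coupling that may look ahead. Their theorem takes such a coupling as input and does not say when one exists.

Spectral methods have since overtaken coupling. They give $O(n\log n)$ mixing for the hard-core model of bounded degree throughout the uniqueness regime [11], and polynomial mixing for colorings with $\Delta+2$ colors [25]. One would like to know whether path coupling is inherently weaker, or whether the right couplings have not been found.

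One obstruction is known. A contractive coupling that is available under every pinning forces the Gibbs distribution to be *coupling independent* [2, 8, 23]. This means that changing one pinned spin changes only $O(1)$ other spins on average, under a suitable coupling of the two conditional distributions. The condition was introduced in [9], and it makes no reference to dynamics. It has been verified for many models, and it implies deterministic approximate counting [8] and zero-freeness [26].

We prove that on graphs of bounded degree this is the only obstruction, provided that different vertices may be updated at different constant rates. We also prove that the proviso is necessary. (See Section 3 for precise statements.)

### Existence of Contractive Couplings

On graphs of subexponential growth, spatial mixing makes the heat-bath dynamics on large balls contractive (e.g., see [15]). That argument needs balls whose boundary is small compared with their volume, and it fails on expanders.

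On general graphs, the closest earlier work is by Chen and Feng [7]. They use coupling independence to build a sampler that recursively simulates updates of large sets of vertices. Each level of their recursion is run to high accuracy, at the cost of a logarithmic factor, and no contraction is obtained for a single-site chain.

We split the vertices into a bounded number of sparse *levels*, and update each level much more slowly than the one before. From the viewpoint of one level, the slower levels are pinned and the faster ones are close to equilibrium. Coupling independence controls exactly this situation. A disagreement is then followed for a time that depends on its level, so the partial couplings have variable length.

Separation of time scales is a classical idea [20], as is the weakening of interactions by passing to a sparse set of spins [24]. The difficulty is that the ratios between the rates must not grow with $n$. The fast vertices are therefore never near equilibrium globally, and they lack the Markov property needed to apply a static coupling. We avoid this by working with Lipschitz test functions, for which local equilibrium is enough. The coupling comes from duality and need not be Markovian. By contrast, a stopping time analysis of a one-step coupling can be replaced by a one-step analysis in another metric [3].

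With equal rates, influence that travels along two routes can cancel at equilibrium and yet reinforce during the evolution, because the routes have different delays. Our counterexample iterates this effect along a tree. Lammers and Toninelli [21] also made a reversible dynamics on a tree behave like a directed one, by a different construction and for a different purpose.

### Applications to Colorings and Independent Sets

For the hard-core model with fugacity $\lambda$, the standard coupling analysis of the Glauber dynamics on general graphs needs $\lambda<2/(\Delta-2)$ [27]. Coupling approaches the uniqueness threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$ when the degree is large and the girth is at least 7 [16]. For $q$-colorings of general graphs, single-site coupling works slightly below $q=2\Delta$ [14], while the bounds near $11\Delta/6$ and $1.809\Delta$ use a chain that recolors clusters [5, 6]. Non-Markovian couplings reach $(1+\epsilon)\Delta$ when the degree is large and there are no short cycles [17, 19].

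For every fixed $\Delta\ge3$, and with suitable rates, we obtain contractive couplings of single-site dynamics in the following cases:

- the hard-core model on all graphs, for $\lambda<\lambda_c(\Delta)$;
- colorings of all graphs, in the ranges of [5, 6];
- colorings with $q\ge\Delta+3$, when the girth is large in terms of $\Delta$.

For exact heat-bath updates, $O(n\log n)$ mixing is already known in these cases [2, 10, 11, 23]. Those proofs rely on knowing the stationary distribution. Our couplings persist when the update probabilities are perturbed by a small constant, although the stationary distribution is then unknown and need not be a Gibbs distribution. For stability results of this kind on lattices, see [12].

## 2 Preliminaries

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$. We write $d$ for graph distance, $N(v)$ for the neighbors of $v$, and $B_\rho(v)$ for the ball of radius $\rho$. A ball of radius $\rho$ has at most $\mathrm{vol}(\rho):=1+\Delta+\dots+\Delta^\rho$ vertices. The state space is $\Omega=[q]^V$, with Hamming distance $H$. We write $x^{v\to c}$ for $x$ with the spin at $v$ set to $c$.

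**Definition 1.** A *spin system* has vertex weights $\lambda_v:[q]\to[0,1]$ and edge weights $\lambda_{uv}:[q]^2\to[0,1]$. Its heat-bath law at $v$ is
$$p_v(x,c)\propto\lambda_v(c)\prod_{u\in N(v)}\lambda_{vu}(c,x_u).$$
It is a *$(\Delta,q,b)$-system* if:

- every nonzero weight is at least $b$;
- $p_v(x,\cdot)$ is defined for all $v$ and all $x\in\Omega$;
- (*overlap*) the supports of $p_v(x,\cdot)$ and $p_v(x',\cdot)$ intersect whenever $H(x,x')=1$.

This covers soft constraints, the hard-core model, and colorings with $q\ge\Delta+2$.

For $\Lambda\subseteq V$, let $\mu_\Lambda^x$ be the distribution on configurations equal to $x$ outside $\Lambda$ that is proportional to the product of the weights of the vertices in $\Lambda$ and of the edges meeting $\Lambda$. The Gibbs distribution is $\mu=\mu_V$. A configuration of positive weight can be found greedily. Hence the normalizing constant of $\mu^x_\Lambda$ lies between $b^{(\Delta+1)|\Lambda|}$ and $q^{|\Lambda|}$. We put $\zeta=b^{\Delta+1}/q$. For $\Lambda'\subseteq\Lambda$, the distribution $\mu_\Lambda^x$ is the average of $\mu_{\Lambda'}^Y$ over $Y\sim\mu_\Lambda^x$.

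Let $\|\nu-\nu'\|_O$ be the total variation distance between the projections of $\nu$ and $\nu'$ to $O\subseteq V$. Let $\mathcal W(\nu,\nu')$ be the least expected Hamming distance over all couplings of $\nu$ and $\nu'$.

**Definition 2.** The system is *$C$-coupling independent* if $\mathcal W(\mu_\Lambda^x,\mu_\Lambda^{x'})\le C$ for all $\Lambda$ and all $x,x'$ that differ at a single vertex outside $\Lambda$.

For a function $f$ on $\Omega$, let $\delta_v(f)$ be the maximum of $|f(x)-f(x')|$ over pairs that differ only at $v$. By Kantorovich duality, $\mathcal W(\nu,\nu')$ is the maximum of $\nu(f)-\nu'(f)$ over all $f$ with $\max_v\delta_v(f)\le1$.

Suppose a kernel $K_w$ resamples the spin at $w$ from a law $k_w(x,\cdot)$. If $x,x'$ differ only at $v$, then
$$|K_wf(x)-K_wf(x')|\le\mathbf 1_{v\ne w}\,\delta_v(f)+d_{TV}\big(k_w(x,\cdot),k_w(x',\cdot)\big)\,\delta_w(f).\tag{1}$$

## 3 Contractive Couplings with Update Rates

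### 3.1 Definitions

**Definition 3.** Given rates $r_v\in[0,1]$ and a set $A\subseteq V$ of *active* vertices, a step of the *Glauber dynamics* chooses $v\in V$ uniformly at random. If $v\in A$, then with probability $r_v$ it resamples the spin at $v$ from $p_v(x,\cdot)$.

An *$\eta$-perturbation* of the dynamics uses laws $\tilde p_v(x,\cdot)$ instead. These depend only on the spins in $B_1(v)$, and are within total variation distance $\eta$ of $p_v(x,\cdot)$.

Let $P$ be the transition matrix. Put $\|f\|=\max_{u\in A}\delta_u(f)$, and let $\|P^t\|$ be the corresponding operator norm. By (1), for every $v\in V$,
$$\delta_v(Pf)\le\delta_v(f)+\frac1n\sum_{u\in A\cap N(v)}r_u\,\delta_u(f).\tag{2}$$

**Definition 4.** Following [18], a *variable length partial coupling* assigns to each pair $x,y$ differing at one active vertex a random length $T$ and random trajectories $X_0=x,\dots,X_T$ and $Y_0=y,\dots,Y_T$. For every $t$, truncating the trajectories at time $t$, or extending them to time $t$ by steps of $P$, must give the laws $P^t(x,\cdot)$ and $P^t(y,\cdot)$.

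For $\beta<1$ and $Mn$ an integer, the coupling is *$(M,\beta)$-contractive* if, for every such pair, $T\le Mn$ and $\mathbb E\,H(X_T,Y_T)\le\beta$.

The next lemma is a Wasserstein form of the theorem of Hayes and Vigoda.

**Lemma 5.** *If $P$ has an $(M,\beta)$-contractive coupling, then $\sum_{t\ge0}\|P^t\|\le Mn\,e^{\Delta M}/(1-\beta)$. If $\|P^{Mn}\|\le\beta$, then $P$ has an $(M,\beta)$-contractive coupling.*

*Proof.* For $t<Mn$, (2) gives $\|P^t\|\le e^{\Delta M}$. For $t\ge Mn$,
$$P^tf(x)-P^tf(y)=\mathbb E\big[P^{t-T}f(X_T)-P^{t-T}f(Y_T)\big],$$
so $\|P^tf\|\le\beta\max_{t-Mn\le i\le t}\|P^if\|$. By induction, $\|P^t\|\le e^{\Delta M}\beta^{\lfloor t/Mn\rfloor}$.

For the second statement take $T=Mn$. Couple the endpoints using duality, and draw each trajectory conditionally on its endpoint. ∎

### 3.2 Statement of Results

Our main result is part (a) of the following theorem. Part (b) is the easy direction, and is essentially known [2, 8, 23].

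**Theorem 6.** *Fix $\Delta$, $q$ and $b$.*

*(a) For every $C$ there are positive constants $r_{\min}$, $M$ and $\eta$, depending only on $\Delta,q,b,C$, with the following property. Every $C$-coupling independent $(\Delta,q,b)$-system has rates $r_v\in[r_{\min},1]$ such that, for every active set $A$, the Glauber dynamics and all its $\eta$-perturbations satisfy $\|P^{Mn}\|\le1/2$. In particular, they have $(M,1/2)$-contractive couplings.*

*(b) Suppose that for every active set there are rates for which the Glauber dynamics of a $(\Delta,q,b)$-system has an $(M,\beta)$-contractive coupling. Then the system is $C$-coupling independent with $C=1+\Delta Me^{\Delta M}/(1-\beta)$.*

**Corollary 7.** *Take the rates of Theorem 6(a), with $A=V$, and let $\eta'\le\eta$. Every $\eta'$-perturbation has a unique stationary distribution $\pi$, has mixing time at most $Mn\lceil\log_24n\rceil$, and satisfies $\mathcal W(\pi,\mu)\le2Me^{\Delta M}\eta'n$.*

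*For fixed $\Delta\ge3$ and fixed $\lambda$ or $q$, this corollary and Theorem 6(a) apply to:*

1. *the hard-core model with $0<\lambda<\lambda_c(\Delta)$;*
2. *$q$-colorings with $q\ge(11/6-\epsilon_0)\Delta$, where $\epsilon_0\approx10^{-5}$ is the constant of [6], or with $q\ge1.809\Delta$ and $\Delta\ge125$;*
3. *$q$-colorings with $q\ge\Delta+3$ on graphs of girth at least some $g_0(\Delta)$.*

Part (a) of the theorem is false if the rates must be equal.

**Theorem 8.** *There are constants $\Delta$, $C$, $\alpha>0$ and $C$-coupling independent Ising models, with maximum degree at most $\Delta$, interactions in $[-1,1]$ and arbitrarily large $n$, for which the following holds. If $A=V$ and all rates are equal, then every $(M,\beta)$-contractive coupling of the Glauber dynamics satisfies*
$$Me^{\Delta M}\ge(1-\beta)\,n^\alpha/4.$$
*For fixed $\beta$, its maximum length is therefore $\Omega(n\log n)$.*

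**Remark 9.**

**A.** The rates in Theorem 6(a) depend only on the graph and the four constants, and are found by a greedy coloring in linear time. The constants $M$ and $1/r_{\min}$ are very large, and we do not estimate them.

**B.** Theorem 8 concerns the Hamming metric. It does not exclude metrics with unbounded weights, and its proof uses one.

## 4 Proof of Theorem 6

We first prove part (b). Let $x,x'$ differ only at $w\notin A$, and let $\max_v\delta_v(f)\le1$. By (2) and Lemma 5,
$$\delta_w(P^tf)\le1+\frac\Delta n\sum_i\|P^i\|\le C.$$
The distribution $\mu_A^x$ is stationary and $\|P^tf\|\to0$, so $P^tf(x)\to\mu_A^x(f)$. The same holds for $x'$, and duality gives (b).

For part (a) we may assume that $G$ is connected. Otherwise, join its components by edges of constant weight 1, which raises $\Delta$ by at most 2. All constants below may depend on $\Delta,q,b,C$, and all statements are uniform over the systems with these parameters.

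Section 4.1 constructs the dynamics and states three lemmas, which are proved in Sections 4.4 and 4.5. Sections 4.2 and 4.3 deduce the theorem from them.

### 4.1 Construction of the dynamics

The first lemma is a form of strong spatial mixing.

**Lemma 10.** *For every $\rho$ and $\epsilon>0$ there is $D(\rho,\epsilon)\ge\rho$ such that $\|\mu_\Lambda^x-\mu_\Lambda^y\|_{B_\rho(v)}\le\epsilon$ whenever $x$ and $y$ agree on $B_{D(\rho,\epsilon)}(v)\setminus\Lambda$.*

For $w\notin\Lambda$, define the *averaged update*
$$\bar p_w(y,c)=\mu_\Lambda^y\big(p_w(\cdot,c)\big),$$
and let $\bar K_w$ resample the spin at $w$ from this law. Note that $\bar p_w(y,\cdot)$ may depend on $y_w$.

Fix $x\in\Omega$ and a set $W$ disjoint from $\Lambda$. For $v,w\in W$, let $I(v,w)$ be the maximum of $d_{TV}(\bar p_w(y,\cdot),\bar p_w(y',\cdot))$ over pairs $y,y'$ that agree with $x$ outside $W$ and differ only at $v$. Call $W$ *$R$-separated* if its vertices are at mutual distance greater than $R$.

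**Lemma 11.** *There are constants $\kappa\in(0,1/8]$, $\gamma>0$ and $R$ such that, for all $\Lambda$ and $x$, every $R$-separated $W\subseteq V\setminus\Lambda$, and every $v\in W$,*
$$I(v,v)\le1-8\kappa,\qquad\sum_{w\in W\setminus\{v\}}e^{\gamma d(v,w)}\big(I(v,w)+I(w,v)\big)\le\kappa.$$

For $h|W|\le1$, the operator $Q=\mathrm{Id}+h\sum_{w\in W}(\bar K_w-\mathrm{Id})$ is a Markov kernel. For $y,y'$ as above, (1) gives
$$|Qg(y)-Qg(y')|\le(1-h)\,\delta_v(g)+h\sum_{w\in W}I(v,w)\,\delta_w(g).\tag{3}$$

Partition $V$ greedily into $m=\mathrm{vol}(R)$ sets $V_1,\dots,V_m$, each $R$-separated. These are the *levels*. Put $U_j=V_1\cup\dots\cup V_j$ and $U_0=\emptyset$. Every vertex of $V_j$ receives the rate $r_j$, where $1=r_0\ge r_1\ge\dots\ge r_m>0$.

Until the end of Section 4.3 we work in continuous time. Let $P_t^A$ be the semigroup with generator $\sum_{v\in A}r_v(K_v-\mathrm{Id})$, where $K_v$ is the possibly perturbed update at $v$. In the limit, (2) becomes
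$$\delta_v(P_t^Af)\le\delta_v(f)+\int_0^t\sum_{u\in A\cap N(v)}r_u\,\delta_u(P_\tau^Af)\,d\tau\qquad(v\in V).\tag{4}$$
If $f$ takes values in $[0,1]$ and depends only on the spins in $B_1(w)$, then (4) and Gronwall's inequality give
$$\sum_ue^{d(u,w)}\delta_u(P_t^Af)\le(\Delta+1)\,e^{1+e\Delta t}.\tag{5}$$
We also use Duhamel's formula. For semigroups $P_t,P_t'$ with generators $L,L'$,
$$P_s-P_s'=\int_0^sP_t'(L-L')P_{s-t}\,dt.\tag{6}$$

**Definition 12.** The rates $r_1,\dots,r_j$ are *$\epsilon$-equilibrating* if there is a time $S$, the same for all systems under consideration, such that the unperturbed dynamics satisfies
$$\|P_S^A(x,\cdot)-\mu_A^x\|_{B_1(v)}\le\epsilon$$
for all $A\subseteq U_j$, $x\in\Omega$ and $v\in V$.

The empty sequence is $\epsilon$-equilibrating for every $\epsilon$, with $S=0$.

**Lemma 13.** *For every $\epsilon>0$ there is $\epsilon'>0$, independent of the rates, with the following property. If $r_1,\dots,r_{j-1}$ are $\epsilon'$-equilibrating, then $r_1,\dots,r_j$ are $\epsilon$-equilibrating for all sufficiently small $r_j$.*

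When we consider level $j$, the rates $r_1,\dots,r_{j-1}$ and their time $S$ are fixed. The notation $o(\cdot)$ then refers to the limit $r_j,\eta\to0$, uniformly in the system and in the slower rates. If $r_1,\dots,r_{j-1}$ are $\epsilon$-equilibrating, then (5) and (6) show that, for every $A\subseteq V$, every $\eta$-perturbation, and all $y$ and $w$,
$$\big\|P_S^A(y,\cdot)-\mu^y_{A\cap U_{j-1}}\big\|_{B_1(w)}\le\epsilon+o(1).\tag{7}$$

### 4.2 Analysis of the dynamics

We will choose constants $1=a_1\ge a_2\ge\cdots$, $1=\gamma_0\ge\gamma_1\ge\cdots$ and $h_j\le a_j/(4e\Delta)$, all positive and independent of the rates. A disagreement at level $j$ has weight $\omega_j$ and is followed for time $s_j$, where
$$\omega_j=a_j/r_j,\qquad s_j=h_j/r_j.$$
We write $\omega_u=\omega_j$ for $u\in V_j$, so that $r_u\omega_u\le1$ for every $u$. The rates will satisfy $s_1\le\dots\le s_m$, and we put $s_{m+1}=\infty$.

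Call a positive function $\varphi$ on $V$ *$\theta$-smooth* if $\varphi(u)\le e^{\theta d(u,v)}\varphi(v)$ for all $u,v$. Define
$$\|f\|_{A,\varphi}=\max_{u\in A}\frac{\delta_u(f)}{\omega_u\varphi(u)}.$$
Our goal is the following contraction property, for each level $j$.

> **(C$_j$)** For every $A$, every $\gamma_j$-smooth $\varphi$, and every $v\in A\cap V_j$,
> $$\delta_v(P^A_{s_j}f)\le(1-\kappa h_j)\,\omega_j\,\varphi(v)\,\|f\|_{A,\varphi}.$$

This is the dual form of a contractive partial coupling of length $s_j$. The next lemma composes these couplings.

**Lemma 14.** *Let $1\le j\le m+1$, and assume (C$_i$) for all $i<j$. Let $\varphi$ and $\chi$ be $(\gamma_{j-1}/2)$-smooth, with $\chi\le1$ everywhere and $\chi=1$ on $A\setminus U_{j-1}$. Put*
$$\varphi_t=\varphi\cdot\max\{\chi,e^{-\kappa r_{j-1}t}\}.$$
*If $\|f\|_{A,\varphi}\le1$, then $\|P_t^Af\|_{A,\varphi_t}\le2$ for all $t\le s_j$.*

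*Proof.* Otherwise, let $t\le s_j$ be the first time at which the norm equals 2, and let it be attained at $u\in V_i$.

Suppose $t\le s_i$. Since $\varphi_\tau\le\varphi$ for all $\tau$, (4) gives
$$\delta_u(P_t^Af)\le(\omega_i+2e\Delta s_i)\,\varphi(u)\le\tfrac32\,\omega_i\varphi(u).$$
If $i\ge j$ then $\varphi_t(u)=\varphi(u)$. If $i<j$ then $\varphi_t(u)\ge e^{-\kappa h_i}\varphi(u)>\frac34\varphi(u)$. Both contradict the choice of $u$.

Suppose $t>s_i$, so that $i<j$. The function $\varphi_{t-s_i}$ is $\gamma_i$-smooth. Applying (C$_i$) to $P^A_{t-s_i}f$ gives
$$\delta_u(P_t^Af)\le2(1-\kappa h_i)\,\omega_i\varphi_{t-s_i}(u)\le2(1-\kappa h_i)e^{\kappa h_i}\,\omega_i\varphi_t(u)<2\omega_i\varphi_t(u),$$
again a contradiction. ∎

We now define the constants by induction on $j$. Given $a_j$ and $\gamma_{j-1}$:

- Choose $D\ge1$ with $8\Delta e^{-\gamma_{j-1}(D-1)/2}\le\kappa a_j$, and put $n_j=\mathrm{vol}(D)$.
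- Choose $\gamma_j\le\gamma_{j-1}/2$ with $e^{\gamma_j(D+1)}\le2$.
- Put $\epsilon_j=\kappa/(48qn_j)$ and $a_{j+1}=\kappa a_j/(16n_j)$.
- Choose $h_j\le a_j/(4e\Delta)$ so small that
$$h_j\,\mathrm{vol}\big(D(1,\epsilon_j)\big)\le\epsilon_j,\qquad8n_jh_j+8\Delta h_j/a_j\le\kappa/(4n_j).\tag{8}$$

**Lemma 15.** *Assume (C$_i$) for all $i<j$, and assume that $r_1,\dots,r_{j-1}$ are $\epsilon_j$-equilibrating. Then (C$_j$) holds if $r_j$ and $\eta$ are sufficiently small. The required smallness does not depend on the slower rates.*

*Proof.* Drop the index $j$ from $a,h,r,s,\omega$. Thus $rs=h$ and $sa=h\omega$, and $\omega\to\infty$ as $r\to0$. We may assume $S\le s$. Normalize so that $\|f\|_{A,\varphi}\le1$ and $\varphi(v)=1$. Then $\varphi\le2$ on $B_{D+1}(v)$.

We switch off the slow vertices near $v$. Let
$$\Lambda=A\cap U_{j-1},\qquad Z=(A\setminus\Lambda)\cap B_D(v),\qquad W=Z\cap V_j,\qquad A'=A\setminus Z.$$
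Write $P_t=P_t^A$, $P_t'=P_t^{A'}$ and $g=P_s'f$. Let $Q$ be the kernel in (3) for these $\Lambda$, $W$ and $h$. We show that $Qg$ satisfies the required bound with room to spare, and that $P_sf$ is close to $Qg$.

*Step 1: the bound for $Qg$.* Lemma 14 with $\chi\equiv1$, together with (4), gives
$$\delta_w(P_t'f)\le2\omega+4\Delta s\le3\omega\qquad(w\in W,\ t\le s).\tag{9}$$
At $v$ we can do better. Apply Lemma 14 to $A'$ with
$$\chi(u)=\min\{1,e^{-\gamma_{j-1}(D-d(u,v))/2}\}.$$
This is allowed because $A'\setminus U_{j-1}$ lies outside $B_D(v)$. By (4) and the choice of $D$,
$$\delta_v(g)\le\omega+4\Delta\Big(se^{-\gamma_{j-1}(D-1)/2}+\frac1{\kappa r_{j-1}}\Big)\le\omega+\frac{\kappa h\omega}2+o(\omega)\le(1+\kappa h)\,\omega.$$
Now (3), (9) and Lemma 11 yield
$$\delta_v(Qg)\le(1-8\kappa h)(1+\kappa h)\,\omega+3\kappa h\omega\le(1-4\kappa h)\,\omega.$$
It therefore suffices to prove
$$\|P_sf-Qg\|_\infty\le\kappa h\omega.\tag{10}$$

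*Step 2: reduction to one slow update.* By (6),
$$P_sf-g=\sum_{w\in Z}r_w\int_0^sP_t'(K_w-\mathrm{Id})P_{s-t}f\,dt.\tag{11}$$
By Lemma 14, $\|(K_w-\mathrm{Id})P_tf\|_\infty\le4\omega_w$ for $w\in Z$ and $t\le s$. Hence the vertices of $Z\setminus W$ contribute at most $4n_jsa_{j+1}=\kappa h\omega/4$ to (11). The same bound and (6) give $\|P_tf-P_t'f\|_\infty\le4n_jh\omega$ for all $t\le s$.

Fix $w\in W$ and $t\in[S,s]$, and put $F=P'_{s-t}f$. Replacing $P_{s-t}f$ by $F$ changes the integrand in (11) by at most $8n_jh\omega$. Write
$$(K_w-\mathrm{Id})F=\sum_cp_c\,\Theta_c,\qquad p_c=\tilde p_w(\cdot,c),\qquad\Theta_c(y)=F(y^{w\to c})-F(y).$$
By (9) and Lemma 14, $\|\Theta_c\|_\infty\le3\omega$ and $\|\Theta_c\|_{A',\varphi}\le4$.

*Step 3: the slow update sees equilibrium.* For a generator $L'$, the covariance $P_S'(p_c\Theta_c)-(P_S'p_c)(P_S'\Theta_c)$ equals
$$\int_0^SP'_{S-\tau}\,\Gamma(P_\tau'p_c,P_\tau'\Theta_c)\,d\tau,\qquad\Gamma(f_1,f_2)=L'(f_1f_2)-f_1L'f_2-f_2L'f_1.$$
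Here $|\Gamma(f_1,f_2)|\le\sum_{u\in A'}r_u\delta_u(f_1)\delta_u(f_2)$. By Lemma 14,
$$r_u\,\delta_u(P_\tau'\Theta_c)\le8\varphi(u)\le16e^{d(u,w)}.$$
By (5), the covariance is thus bounded in terms of $S$ and $\Delta$ alone. In particular it is $o(\omega)$.

Let $Y\sim P'_{t-S}(x,\cdot)$. By (7), $P_S'p_c(Y)$ is within $\epsilon_j+o(1)$ of $\bar p_w(Y,c)$. Each vertex outside $\Lambda$ is updated before time $s$ with probability at most $h$. So by (8), $Y$ agrees with $x$ on $B_{D(1,\epsilon_j)}(w)\setminus\Lambda$ except with probability $\epsilon_j$. By Lemma 10,
$$\mathbb E\,\big|P_S'p_c(Y)-\bar p_w(x,c)\big|\le4\epsilon_j.$$
Combining this with the covariance bound,
$$\big|P_t'(p_c\Theta_c)(x)-\bar p_w(x,c)\,P_t'\Theta_c(x)\big|\le12\epsilon_j\omega+o(\omega).\tag{12}$$

*Step 4: moving the slow update to time zero.* Put $F^c(y)=F(y^{w\to c})$. Then $P_t'\Theta_c(x)=P_t'F^c(x)-g(x)$. Since $w$ is inactive for $P'$, we also have $P_t'F^c(x^{w\to c})=g(x^{w\to c})$. As $\delta_w(F^c)=0$ and $\|F^c\|_{A',\varphi}\le2$, Lemma 14 and (4) give
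$$\big|P_t'\Theta_c(x)-\big(g(x^{w\to c})-g(x)\big)\big|\le\delta_w(P_t'F^c)\le8\Delta s=8\Delta h\omega/a.\tag{13}$$

By Step 2, (12) and (13), the integrand of (11) for $w\in W$ and $t\ge S$ differs from $(\bar K_w-\mathrm{Id})g$ by at most
$$\big(8n_jh+12q\epsilon_j+8\Delta h/a\big)\,\omega+o(\omega)\le\frac{\kappa\omega}{2n_j}+o(\omega).$$
The times $t<S$ contribute an error $O(n_jrS\omega)=o(\omega)$. Integrating, summing over $W$, and adding the contribution of $Z\setminus W$, we get
$$\|P_sf-Qg\|_\infty\le\tfrac34\kappa h\omega+o(\omega).$$
This proves (10). ∎

### 4.3 Choice of rates and proof of Corollary 7

The accuracies $\epsilon_j$ do not depend on the rates, so we can choose the equilibration accuracies backwards. Put $\epsilon'_{m-1}=\epsilon_m$. For $j=m-1,\dots,1$, choose $\epsilon'_{j-1}\le\epsilon_j$ small enough to serve as $\epsilon'$ in Lemma 13 when $\epsilon=\epsilon_j'$.

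Now choose $r_1,\dots,r_m$ in turn. Take $r_j$ so small that:

- $r_j\le r_{j-1}$, and $s_j\ge s_{j-1}$ when $j>1$;
- $r_1,\dots,r_j$ are $\epsilon_j'$-equilibrating when $j<m$;
- Lemma 15 applies at level $j$.

Finally take $\eta$ small enough for all $m$ applications of Lemma 15. Then (C$_1$), …, (C$_m$) hold.

Apply Lemma 14 with $j=m+1$, $\varphi\equiv1$, and $\chi$ a constant tending to 0. It gives
$$\|P_t^A\|\le2\,\frac{\max_j\omega_j}{\min_j\omega_j}\,e^{-\kappa r_mt}.$$
Fix an integer $t_0$ for which the right side is at most $1/4$.

It remains to pass to discrete time. Let $P$ be the discrete chain with the rates $r_v$. Let $P_\theta=(1-\theta)\mathrm{Id}+\theta P$ be the chain with the rates $\theta r_v$, where $1/\theta$ is an integer. Put $M=t_0/\theta$. Then
$$P_\theta^{Mn}=\mathbb E\,P^{B},\qquad P^A_{t_0}=\mathbb E\,P^{B'},$$
where $B$ is binomial with parameters $(Mn,\theta)$ and $B'$ is Poisson with mean $t_0n$. Their laws are within total variation distance $\theta$ [1]. Also $\|P^i\|\le e^{\Delta i/n}$ by (2). The Cauchy–Schwarz inequality gives
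$$\|P_\theta^{Mn}-P_{t_0}^A\|\le\sqrt{2\theta}\,\big(\mathbb Ee^{2\Delta B/n}+\mathbb Ee^{2\Delta B'/n}\big)^{1/2}\le2\sqrt\theta\,\exp\big(t_0e^{2\Delta}/2\big).$$
This is at most $1/4$ for a small constant $\theta$. The rates $\theta r_v$ therefore satisfy Theorem 6(a). ∎

*Proof of Corollary 7.* By duality, $\mathcal W(\nu P^{kMn},\nu'P^{kMn})\le2^{-k}n$ for all $\nu,\nu'$. This gives uniqueness of $\pi$ and the bound on the mixing time. Since $\mu$ is stationary for the unperturbed chain, $\mathcal W(\mu P,\mu)\le\eta'$. Hence $\mathcal W(\pi,\mu)\le\eta'\sum_t\|P^t\|$, and Lemma 5 applies.

The three listed families are coupling independent, with a constant independent of $n$. This is proved in [7] for the first, in [8, Section 5] for the second, and in [10] for the third; see also [8, Section 1.1]. ∎

### 4.4 Proofs of Lemmas 10 and 11

We begin with an inequality that reverses the direction of influence. For an assignment $\sigma$ to $O\subseteq V$, let $x\sigma$ denote $x$ overwritten by $\sigma$. A *flip* on $O$ is an ordered pair $(\sigma,\sigma')$ of assignments to $O$ that differ at one vertex. There are at most $|O|q^{|O|+1}$ flips.

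Let $x,x'$ differ only at $w\notin\Lambda$, and let $O\subseteq\Lambda$ satisfy $d(w,O)\ge3$. We claim that
$$\|\mu_\Lambda^x-\mu_\Lambda^{x'}\|_O\le\zeta^{-2\Delta}\sum_{\text{flips }(\sigma,\sigma')}\big\|\mu_{\Lambda\setminus O}^{x\sigma}-\mu_{\Lambda\setminus O}^{x\sigma'}\big\|_{B_2(w)}.\tag{14}$$
To see this, sum out the spins in $N(w)\cap\Lambda$. On the rest of $\Lambda$, the density $g$ of $\mu_\Lambda^{x'}$ with respect to $\mu_\Lambda^x$ is a normalized ratio of two normalizing constants for $N(w)\cap\Lambda$. Thus $0\le g\le\zeta^{-2\Delta}$, and $g$ depends only on the spins in $B_2(w)$. The left side of (14) is half the $\mu_\Lambda^x$-average of $|\mu^{x\sigma}_{\Lambda\setminus O}(g)-1|$, and 1 is itself an average of the numbers $\mu^{x\sigma}_{\Lambda\setminus O}(g)$. Joining any two assignments by flips proves (14).

Fix $W\subseteq V$. A *context* is a triple $\xi=(\Lambda,x,x')$ in which $\Lambda\cap W=\emptyset$ and $x,x'$ differ at a single vertex $z\notin\Lambda$. Define
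$$J(\xi,w)=\max\|\mu_\Lambda^y-\mu_\Lambda^{y'}\|_{B_2(w)},$$
where $y,y'$ are obtained from $x,x'$ by giving both the same arbitrary spins on $W\setminus\{z\}$. Put $\ell=\lceil4eqC\rceil$.

**Lemma 16.** *There is a constant $R_1$ such that, if $W$ is empty or $R_1$-separated, then every context satisfies*
$$\sum_we^{d(z,w)/\ell}J(\xi,w)\le C_1:=2e^3\,\mathrm{vol}(\ell+2).$$

The case $W=\emptyset$ is a variant of [8, Theorem 12]. In the general case, the point is that the maximum over the spins of $W$ is taken inside the sum. We prove the case $W=\emptyset$, then Lemma 10, then the general case.

*Proof of Lemma 16 for $W=\emptyset$.* Take an optimal coupling of $\mu_\Lambda^x$ and $\mu_\Lambda^{x'}$. For some $\rho\in\{1,\dots,\ell\}$, the expected number of disagreements at distance exactly $\rho$ from $z$ is at most $C/\ell$. Let $O$ be the set of vertices of $\Lambda$ at this distance.

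Remove the disagreements on $O$ one at a time, in a fixed order. For a flip $\phi=(\sigma,\sigma')$ on $O$, let $\nu(\phi)$ be the probability that it is used. Then $\sum_\phi\nu(\phi)\le C/\ell$. Put $\xi_\phi=(\Lambda\setminus B_\rho(z),x\sigma,x\sigma')$.

Given the spins in $B_\rho(z)$, the law of the other spins does not depend on those in $B_{\rho-1}(z)$. Hence, for $d(z,w)>\ell+2$,
$$J(\xi,w)\le\sum_\phi\nu(\phi)\,J(\xi_\phi,w).\tag{15}$$
Let $\Phi$ be the maximum over all contexts of the sum in the lemma. The disagreement of $\xi_\phi$ is within distance $\ell$ of $z$, so
$$\Phi\le e^3\,\mathrm{vol}(\ell+2)+e\,(C/\ell)\,\Phi.$$
As $\Phi$ is finite, $\Phi\le C_1$. ∎

*Proof of Lemma 10.* Let $D\ge\rho+2$ and $O=B_\rho(v)\cap\Lambda$. Let $F(x)$ be the $\mu_\Lambda^x$-probability of a given event on $O$. By (14) and the case just proved, every $x$ satisfies
$$\sum_{w\notin\Lambda\cup B_D(v)}\max_c|F(x^{w\to c})-F(x)|\le\zeta^{-2\Delta}|O|q^{|O|+1}C_1e^{-(D-\rho)/\ell}=:\epsilon_D.$$
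The function $F$ does not depend on the spins in $\Lambda$. Suppose that $x$ and $y$ differ at $k$ vertices, all outside $\Lambda\cup B_D(v)$, and pass from $x$ to $y$ in a uniformly random order.

Given the configuration before step $i$, the vertex changed at that step is uniform among $k-i+1$ vertices. Given the configuration after step $i$, it is uniform among $i$ vertices. So the expected absolute change of $F$ at step $i$ is at most
$$\epsilon_D/\max\{i,k-i+1\}\le2\epsilon_D/k.$$
Hence $|F(x)-F(y)|\le2\epsilon_D$, which tends to 0 as $D\to\infty$. ∎

*Proof of Lemma 16 in general.* Let $k_0$ bound the number of flips on a set of at most $\mathrm{vol}(\ell)$ vertices. Put $\epsilon=C/(2\ell k_0)$ and $R_1=2D(\ell,\epsilon)$. At most one vertex of $W$ lies in $B_{D(\ell,\epsilon)}(z)$.

Divide the pairs $(y,y')$ in the definition of $J(\xi,\cdot)$ into at most $q$ classes, according to the spin at that vertex. In each class fix a representative, and define $\rho$, $\nu$ and $\xi_\phi$ from its optimal coupling as before.

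Take any other pair in the class. By Lemma 10, each of its two distributions is within $\epsilon$ of the representative's on $B_\ell(z)$. We can therefore couple its two distributions so that, on $B_\ell(z)$, the outcome equals that of the representative's coupling except with probability $2\epsilon$. In this coupling, each flip $\phi$ is used with probability at most $\nu(\phi)+2\epsilon$. In place of (15) we obtain
$$J(\xi,w)\le\sum_{\text{classes}}\ \sum_\phi\big(\nu(\phi)+2\epsilon\big)\,J(\xi_\phi,w).$$
The coefficients do not depend on $w$, and their sum is at most $2qC/\ell\le1/(2e)$. Thus $\Phi\le e^3\,\mathrm{vol}(\ell+2)+\Phi/2$. ∎

*Proof of Lemma 11.* Put $8\kappa=\zeta^{\Delta^2}$ and $\gamma=1/(2\ell)$, and let $R\ge\max\{R_1,4\}$.

Let $y,y'$ differ only at $v$. By the overlap condition, we can greedily choose spins on $N(v)\cap\Lambda$ that are compatible with each other, with the spins outside $\Lambda$, and with both $y_v$ and $y_v'$. Whatever the spins of $\Lambda\setminus B_2(v)$ are, this choice extends greedily to $B_2(v)\cap\Lambda$, a set of at most $\Delta^2$ vertices. So it has probability at least $\zeta^{\Delta^2}$ under both $\mu_\Lambda^y$ and $\mu_\Lambda^{y'}$. It determines the heat-bath law at $v$, and hence $I(v,v)\le1-8\kappa$.

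Now let $w\in W\setminus\{v\}$. We have
$$I(v,w)\le\sum_{c\ne c'}J\big((\Lambda,x^{v\to c},x^{v\to c'}),w\big).$$
By (14) with $O=N(v)\cap\Lambda$, we also have
$$I(w,v)\le\zeta^{-2\Delta}\sum_{\text{flips }(\sigma,\sigma')}J\big((\Lambda\setminus O,x\sigma,x\sigma'),w\big).$$
These sums involve a bounded number of contexts. The contexts do not depend on $w$, and their disagreements lie in $B_1(v)$. By Lemma 16, the weighted sum in Lemma 11 is $O(e^{-R/(2\ell)})$. This is at most $\kappa$ for a large constant $R$. ∎

### 4.5 Proof of Lemma 13

Fix $A\subseteq U_j$, $x$ and $v$, and let $f$ be the indicator of an event on $B_1(v)$. Put $\Lambda=A\cap U_{j-1}$, $W=A\cap V_j$, $r=r_j$ and $\epsilon_*=\epsilon/7$. Define, in this order,
$$\rho=D(1,\epsilon_*),\qquad M_1=\mathrm{vol}(\rho)e^{\gamma\rho},$$
a time $T\ge1$ with $M_1e^{-\kappa T}\le\epsilon_*$, a radius $D\ge\rho$ with $TM_1e^{-\gamma D}\le\epsilon_*$, and
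$$\epsilon'=\epsilon_*/(T\,\mathrm{vol}(D)+1).$$
None of these depends on the rates.

**The averaged process.** Let $Z=W\cap B_D(v)$. For a configuration $y$, let $y^Z$ agree with $y$ on $Z$ and with $x$ elsewhere. Define $g(y)=\mu_\Lambda^{y^*}(f)$, where $y^*$ agrees with $y$ on $W\cap B_\rho(v)$ and with $x$ elsewhere. By Lemma 10, $|g(y)-\mu_\Lambda^y(f)|\le\epsilon_*$ whenever $y$ agrees with $x$ outside $A$.

Let $\bar P_t$ be the semigroup on $[q]^Z$ in which each $w\in Z$ is resampled at rate 1 from $\bar p_w(y^Z,\cdot)$. Put $g_t=\bar P_tg$. Iterating (3) with $h\to0$, and using the bound on $I(w,v)$ in Lemma 11, we get
$$\sum_{w\in Z}e^{\gamma d(w,v)}\delta_w(g_t)\le M_1e^{-\kappa t}.\tag{16}$$
The projection of $\mu^x_{\Lambda\cup Z}$ to $Z$ is stationary for $\bar P_t$. Hence $g_T(x)$ is within $\epsilon_*$ of $\mu^x_{\Lambda\cup Z}(g)$. That number is within $\epsilon_*$ of $\mu^x_{\Lambda\cup Z}(f)$, which by Lemma 10 is within $\epsilon_*$ of $\mu_A^x(f)$. Therefore
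$$|g_T(x)-\mu_A^x(f)|\le3\epsilon_*.\tag{17}$$

**Comparison with the true process.** Let $(X_t)$ be the dynamics with active set $A$, started at $x$. For $t\le T/r$,
$$\frac d{dt}\,\mathbb E\,g_{T-rt}(X_t)=r\sum_{w\in Z}\mathbb E\sum_c\big(p_w(X_t,c)-\bar p_w(X_t^Z,c)\big)\,g_{T-rt}(X_t^{w\to c}).$$
For $t\ge S$ put $Y=X_{t-S}$. With probability $1-o(1)$, $X_t$ agrees with $Y$ on $Z$. Up to $o(1)$, we may therefore replace $X_t$ by $Y$ everywhere except in $p_w(X_t,c)$. Conditioning on $Y$ and using (7), we may replace that term by $\bar p_w(Y,c)$, at a cost of $\epsilon'+o(1)$ for each $w$.

By Lemma 11,
$$d_{TV}\big(\bar p_w(Y,\cdot),\bar p_w(Y^Z,\cdot)\big)\le\sum_{u\in W\setminus Z}I(u,w)\le e^{-\gamma(D-d(w,v))}.$$
Multiplying by $\delta_w(g_{T-rt})$ and summing with (16), we find that the derivative is at most
$$r\big(|Z|\epsilon'+M_1e^{-\gamma D}+o(1)\big)$$
in absolute value. The times $t<S$ contribute $o(1)$ to its integral. Hence
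$$|\mathbb E\,g(X_{T/r})-g_T(x)|\le T|Z|\epsilon'+\epsilon_*+o(1).\tag{18}$$

Finally, by (7), $\mathbb Ef(X_{T/r+S})$ is within $\epsilon'+\epsilon_*+o(1)$ of $\mathbb E\,g(X_{T/r})$. Together with (17) and (18), this gives
$$|\mathbb Ef(X_{T/r+S})-\mu_A^x(f)|\le6\epsilon_*+o(1).$$
The right side is at most $\epsilon$ for small $r$. ∎

## 5 Equal Rates

In this section we prove Theorem 8. Let $N$ be a large constant and put $\epsilon=N^{-1/2}$. The constants in $O(\cdot)$ are absolute.

Take the complete $N$-ary tree of depth $7L$, and write $|u|$ for the depth of $u$. A vertex is a *junction* if its depth is divisible by 7. Put $g=9/10$, and define symmetric interactions $J_{uv}$ as follows.

- A junction that is not a leaf has interaction $-g/N$ with each of its children.
- It also has interaction $g/N^7$ with each of its descendants seven generations below.
- A vertex that is not a junction has interaction $1/N$ with each of its children.

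All other interactions are zero. Let
$$\mu(\sigma)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v\Big),\qquad\sigma\in\{\pm1\}^V.$$
The maximum degree is at most $N^7+N+2$.

Two routes join consecutive junctions: a direct one, and one of opposite sign through six intermediate vertices. We show that they partly cancel under every pinning, but reinforce each other at a suitable frequency.

### 5.1 Coupling independence

Fix any pinning. A *block* consists of a non-leaf junction $o$ and its descendants in the next seven generations. Given the junction spins $y$, the interiors of the blocks are independent. Each interior is a ferromagnetic forest with interactions $1/N$, together with external fields and pinned spins. In such a forest,
$$0\le\mathrm{Cov}(\sigma_u,\sigma_{u'})\le N^{-d(u,u')},\tag{19}$$
where $d$ is distance in the forest. Indeed, the spins along a path form a Markov chain, and each step multiplies the covariance by a factor in $[0,1/N]$.

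Summing out the interior of the block at $o$ leaves a factor $e^{\Phi(y)}$, where $\Phi$ extends smoothly to spins in $[-1,1]$. For a bottom junction $i$ of the block, let $a(i)$ be its parent, and let $c(i)$ be its ancestor among the children of $o$. These two vertices are at distance 5. By (19),
$$\partial_o\partial_i\Phi=gN^{-7}-gN^{-2}\,\mathrm{Cov}(\sigma_{c(i)},\sigma_{a(i)})\in[0,gN^{-7}],$$
and, summing over the other bottom junctions $i'$,
$$\sum_{i'}|\partial_i\partial_{i'}\Phi|=N^{-2}\sum_{i'}\mathrm{Cov}(\sigma_{a(i)},\sigma_{a(i')})\le2/N.$$

In the marginal distribution of the junctions, changing one spin changes the conditional law of another by at most the supremum of the corresponding mixed derivative, in total variation. The total influence of a junction on the others is thus at most $g+gN^{-7}+2/N\le0.95$.

Changing one pinned spin alters the conditional laws of at most $2(N^7+1)$ junctions. By Dobrushin's comparison theorem [13], the junctions can be coupled with at most $40(N^7+1)$ expected disagreements. Each disagreement, and the pinned spin itself, affects the interiors of at most two blocks. So the model is $C$-coupling independent, with $C$ depending only on $N$.

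### 5.2 Amplification

Let $h_v=\sum_wJ_{vw}\sigma_w$ and $D_vf=\frac12\big(f(\sigma^{v\to+})-f(\sigma^{v\to-})\big)$. The generator of the dynamics with unit rates is
$$\mathcal Lf=\sum_v(\tanh h_v-\sigma_v)D_vf.$$
Put $s=\mathrm i/\sqrt3$, let $F$ be the sum of the leaf spins, and let $f=(s-\mathcal L)^{-1}F$.

**Lemma 17.** *If $N$ is sufficiently large, then $\delta_{\mathrm{root}}(f)\ge1.1^L$ for every $L$.*

*Proof of Theorem 8.* If all rates equal $r\in(0,1]$, then $\mathcal L=(n/r)(P-\mathrm{Id})$. Hence
$$f=\frac1{n/r+s}\sum_{t\ge0}\Big(\frac{n/r}{n/r+s}\Big)^tP^tF.$$
Since $s$ is imaginary and $\|F\|=2$, Lemmas 5 and 17 give
$$1.1^L\le\frac2n\sum_t\|P^t\|\le\frac{2Me^{\Delta M}}{1-\beta}.$$
As $n\le2N^{7L}$, the theorem follows with $\alpha=\ln1.1/(7\ln N)$. ∎

*Proof of Lemma 17.* We have $\sum_w|J_{vw}|\le2$ and $\sum_wJ_{vw}^2=O(\epsilon^2)$. We also have
$$\sum_w|J_{uw}|N^{(|u|-|w|)/2}\le4\epsilon.$$
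So one-step path coupling contracts the metric in which $u$ has weight $N^{-|u|/2}$, and the spectral gap of $\mathcal L$ is at least $1-4\epsilon$ [22, Theorem 13.1].

Let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. Let
$$\mathcal E(\psi)=\sum_w\mu\big(\mathrm{sech}^2(h_w)\,|D_w\psi|^2\big)$$
be the Dirichlet form. It is within a constant factor of $\sum_w\|D_w\psi\|_2^2$. Since $\mu(h_v)=0$, the Poincaré inequality gives $\|h_v\|_2=O(\epsilon)$.

**An equation for the gradient.** Put $\psi_u=D_uf$, and write $D_u\tanh h_v=J_{uv}k_{uv}$. The function $k_{uv}$ is an average of $\mathrm{sech}^2$ over points within $2|J_{uv}|$ of $h_v$. Therefore
$$0\le k_{uv}\le1,\qquad\|1-k_{uv}\|_2=O(\epsilon),\qquad\sum_w\delta_w(k_{uv})^2=O(\epsilon^2).\tag{20}$$
Apply $D_u$ to the equation $(s-\mathcal L)f=F$, using the product rule
$$D_u(f_1f_2)=f_1D_uf_2+(D_uf_1)(f_2-2\sigma_uD_uf_2).$$
This gives
$$(s+1-\mathcal L)\psi_u=\mathbf 1_{u\text{ is a leaf}}+\sum_vJ_{uv}k_{uv}\psi_v-2\sigma_u\sum_vJ_{uv}k_{uv}D_v\psi_u.\tag{21}$$

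Put $m_u=\mu(\psi_u)$, $e_u=\mathcal E(\psi_u)^{1/2}$ and $\varrho_u=|m_u|+e_u$. Then $\|\psi_u\|_2\le2\varrho_u$. By the Cauchy–Schwarz inequality, the last term of (21) has norm $O(\epsilon)e_u$. Taking means in (21) and using (20),
$$(s+1)m_u=\mathbf 1_{u\text{ is a leaf}}+\sum_vJ_{uv}m_v+O(\epsilon)\Big(e_u+\sum_v|J_{uv}|\varrho_v\Big).\tag{22}$$

Let $\mathcal R=(s+1-\mathcal L)^{-1}$. By the spectral theorem,
$$\mathcal E(\mathcal R\psi)^{1/2}\le\frac{\mathcal E(\psi)^{1/2}}{2-4\epsilon},\qquad\mathcal E(\mathcal R\psi)^{1/2}\le\|\psi\|_2.$$
Write $\mathcal E$ as a weighted sum of squared differences across single spin flips. Then (20) and the triangle inequality give
$$\mathcal E(k_{uv}\psi)^{1/2}\le\mathcal E(\psi)^{1/2}+O(\epsilon)\|\psi\|_2.$$
Applying $\mathcal R$ to (21), we obtain
$$e_u\le\frac12\sum_v|J_{uv}|\,e_v+O(\epsilon)\Big(e_u+\sum_v|J_{uv}|\varrho_v\Big).\tag{23}$$

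**Removing the ancestors.** By symmetry, $m_u$, $e_u$ and $\varrho_u$ depend only on $|u|$, and we now index them by depth. In (22) and (23), the ancestors of $u$ have total coefficient $O(\epsilon^2)$.

For $0\le i<L$, let $Y_i$ be the maximum of $\varrho_{7i},\dots,\varrho_{7i+6}$, and put $Y_{-1}=0$. Using (22) and (23) at depths $7i+6,\dots,7i$ in turn gives
$$Y_i\le K\varrho_{7i+7}+O(\epsilon)(Y_i+Y_{i-1})$$
for an absolute constant $K$. It follows by induction on $i$ that $Y_i\le2K\varrho_{7i+7}$, because the inductive hypothesis gives $Y_{i-1}\le2K\varrho_{7i}\le2KY_i$. So all error terms and all ancestor terms at depths $7i,\dots,7i+6$ are $O(\epsilon)\varrho_{7i+7}$.

**The recursion.** Put $z=1/(1+s)$. Combining (22) and (23) over seven consecutive depths,
$$m_{7i}=gz(1-z^6)\,m_{7i+7}+O(\epsilon)\varrho_{7i+7},\qquad e_{7i}\le\tfrac12e_{7i+7}+O(\epsilon)\varrho_{7i+7}.\tag{24}$$
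The second inequality uses $\frac g2(1+2^{-6})<\frac12$. Now $z=\frac{\sqrt3}2e^{-\mathrm i\pi/6}$, so $z^6=-27/64$, and
$$|gz(1-z^6)|=\frac9{10}\cdot\frac{\sqrt3}2\cdot\frac{91}{64}>1.108.$$

At the leaves, (22) and (23) read $(s+1)m_{7L}=1+O(\epsilon)\varrho_{7L}$ and $e_{7L}=O(\epsilon)\varrho_{7L}$. For large $N$ this gives $|m_{7L}|\ge1/2$ and $e_{7L}\le|m_{7L}|$.

If $e_{7i+7}\le|m_{7i+7}|$, then (24) gives $|m_{7i}|\ge1.1\,|m_{7i+7}|$ and $e_{7i}\le|m_{7i}|$. Hence $|m_0|\ge1.1^L/2$. Since $\delta_{\mathrm{root}}(f)\ge2|m_0|$, the lemma follows. ∎
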